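# Label Noise-Robust Learning by Self-Sieving: Training Only on Agreeing Labels Provably Reaches the Bayes Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Sieving methods handle label noise by retraining a model on the labels it already finds plausible. In the extreme case, the model is never trained on a label it disagrees with, and one might expect its mistakes to become permanent. We prove that a randomized form of this loop corrects them in polynomially many rounds, on one fixed dataset, under instance-dependent Tsybakov noise of any exponent. For softmax networks with Lipschitz scores and a last layer that can express the Bayes rule, every well-connected cluster of the data ends up almost entirely learned or almost entirely missed. If the initial model is more accurate than any model that misses a cluster, the loop reaches the Bayes classifier and separates clean from noisy labels. For two connected classes, it is enough to beat constant prediction. For halfspaces through the origin under isotropic log-concave inputs, no initial accuracy is needed, and the learner may fit every label it keeps. The proofs identify the loop with a Gibbs sampler and show that it leaves bad models whether or not it has mixed.

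## 1 Introduction

Large datasets contain wrong labels, and the chance of an error usually depends on the example. Flexible models memorize such labels. A popular remedy is *sample sieving*: the current model decides which labels look clean, and training continues on those alone (Jiang et al., 2018; Han et al., 2018; Cheng et al., 2021).

CONFES (Torkzadehmahani et al., 2023) is a particularly pure example. It keeps a label when its *confidence error*, the confidence in the predicted class minus the confidence in the given class, does not exceed a threshold. After a short warm-up the threshold is zero. In the CIFAR-100 experiments, a single network therefore spends 270 of 300 epochs training only on labels that equal its own predictions. Its test accuracy nevertheless keeps improving.

This needs an explanation. Where the model is wrong, the sieve discards the correct labels and keeps the noisy labels that confirm the mistake. The error bound given for CONFES concerns one sieving step, and it assumes that the model already approximates the noisy class probabilities uniformly. It leaves open whether the loop can *produce* a good model.

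We answer this question for an idealized loop. Each round sieves a random batch, and the next model is sampled from the cross-entropy posterior of the kept examples. The loop uses no second network, no estimate of the noise transitions and no relabeling.

**Contributions.**

- We give a criterion under which the loop leaves a set of bad models and stays out of it (Theorem 1). The criterion applies to any model family. It yields a guarantee for every sufficiently late round, with a sample size that involves no capacity measure of the family.

- We prove that for softmax networks, confirmation bias is all-or-nothing (Theorem 2). After polynomially many rounds, the only substantial mistakes left are whole clusters. A sufficiently good start excludes these too, and then both kinds of sieving error become small.

- For halfspaces through the origin, we prove that the zero-threshold CONFES rule, combined with a learner that fits all kept labels, converges in polynomial time from a random start (Theorem 3). For arbitrary halfspaces, the loop turns any inverse-polynomial advantage over constant prediction into Bayes accuracy (Corollary 1).

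## 2 Related Work

Most guarantees for confidence-based cleaning assume that training returns a suitably accurate model. This is the case for the likelihood ratio test of Zheng et al. (2020), for progressive label correction (Zhang et al., 2021) and for CONFES. Analyses that follow the iterations use specific data models. Examples are trimmed loss minimization for generalized linear regression (Shen and Sanghavi, 2019), self-training in mixture models (Frei et al., 2022), retraining of linear classifiers under uniform flips (Das et al., 2025; Javanmard et al., 2025), and self-training in linear regression (Wu et al., 2026). Wei et al. (2021) showed that connectivity within classes lets a network improve on its pseudo-labels. We borrow this idea, but their result concerns the global minimizer of a regularized objective. We know of no earlier polynomial convergence guarantee for agreement-only retraining under instance-dependent noise.

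A second line of work designs algorithms for noisy halfspaces. Under regular input distributions, gradient methods handle Massart noise (Diakonikolas et al., 2020), and a nonconvex approach handles part of the range of Tsybakov exponents (Li and Zhang, 2024). A certificate-based algorithm handles every exponent for halfspaces through the origin (Diakonikolas et al., 2021a). Without assumptions on the inputs, black-box boosting cannot go below the noise rate (Kalai and Servedio, 2005; Diakonikolas et al., 2021b), and reaching Bayes accuracy is cryptographically hard (Diakonikolas et al., 2022b). Some assumption on the inputs is thus needed in our results as well.

Several of our tools are known. Alternating between a model and auxiliary variables is data augmentation (Tanner and Wong, 1987; Edwards and Sokal, 1988). Training on one's own successes has been interpreted as expectation-maximization (Dayan and Hinton, 1997; Singh et al., 2024). The objective that emerges below is the mean absolute error of Ghosh et al. (2017). Entropy dissipation was used to analyze slowly mixing chains by Liu et al. (2024), and we combine it with canonical paths (Jerrum and Sinclair, 1989). The closest argument is that of Zhang et al. (2017), who move a halfspace toward the target to bound the hitting time of Langevin dynamics under Massart noise. Lemma 1(b) is a form of the identity of Jarzynski (1997).

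## 3 Self-Sieving

We first define the noise model and the algorithm. We then study the algorithm as a Markov chain and bound its probability of error.

### 3.1 Background

The dataset consists of $n$ independent copies $(x_i,\tilde y_i)$ of a pair $(x,\tilde y)$. The input $x$ lies in a metric space, and $\tilde y\in\{1,\dots,k\}$. We write $\mathbb E$ for population means and $\hat{\mathbb E}$ for dataset means. Logarithms are natural, and all sets and maps are assumed measurable.

Let $f$ be the Bayes classifier. A label is *clean* if it equals $f(x)$. We assume that, for an unknown function $s(x)\in[0,1]$,

$$\Pr[\tilde y=y\mid x]=s(x)\,\mathbf 1[y=f(x)]+\frac{1-s(x)}{k}.\tag{1}$$

For $k=2$ this is no restriction. For $k\ge3$ it allows an arbitrary instance-dependent noise rate with uniformly chosen wrong labels. Section 5 treats other wrong-label distributions.

We also assume the Tsybakov condition with constants $\beta\ge1$ and $\gamma>0$:

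$$\Pr[s(x)\le t]\le\beta t^\gamma\qquad\text{for all }t>0.\tag{2}$$

Massart noise, where $s$ is bounded away from zero, is a special case. Taking $t=(\zeta/2\beta)^{1/\gamma}$ shows that every set $S$ of inputs with probability at least $\zeta$ satisfies

$$\mathbb E[s(x)\mathbf 1_S]\ \ge\ \Psi(\zeta):=\frac\zeta2\Big(\frac{\zeta}{2\beta}\Big)^{1/\gamma}.\tag{3}$$

A model $h$ assigns to each input a probability vector $C_h(x,\cdot)$ of confidences. A deterministic classifier has confidences in $\{0,1\}$. The accuracy of $h$ is $\operatorname{acc}(h)=\mathbb E\,C_h(x,\tilde y)$, and $\widehat{\operatorname{acc}}(h)$ is its empirical version. By (1),

$$\operatorname{acc}(h)=\mathbb E\big[s(x)\,C_h(x,f(x))\big]+\frac{\mathbb E[1-s(x)]}{k}.\tag{4}$$

**Table 1: Main notation.**

| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $f$ | Bayes classifier | $\pi_0$ | prior on models |
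| $s(x)$ | strength of the label signal | $\mu_t$ | law of $h_t$ given the data |
| $C_h(x,y)$ | confidence of $h$ in $y$ | $m$ | mean batch size |
| $\beta,\gamma$ | Tsybakov constants | $\Lambda$ | log-density bound for the start |

### 3.2 Agreement as the Sieving Rule

Fix a prior $\pi_0$ on models that does not depend on the data.

> **Algorithm 1: Self-sieving**
>
> **Input:** dataset, prior $\pi_0$, mean batch size $m$, initial model $h_0$.
>
> For $t=0,1,2,\dots$:
> 1. Draw a Poisson$(m)$ number of examples from the dataset, uniformly with replacement.
> 2. For each draw, sample a prediction from $C_{h_t}(x,\cdot)$. Keep the example only if this prediction equals its label. Let $W_t$ be the kept multiset.
> 3. Sample $h_{t+1}$ from the law proportional to $\pi_0(dh)\prod_{(x,\tilde y)\in W_t}C_h(x,\tilde y)$.

The product in step 3 is the exponential of the negative cross-entropy on $W_t$. For deterministic classifiers, step 2 is the CONFES rule with threshold zero, and step 3 returns a random classifier that fits every kept label. For softmax models, step 2 is the same rule applied after adding independent Gumbel noise to the logits.

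The initial model may depend on the data. We require only that its conditional law satisfies

$$\mu_0\le e^{\Lambda}\pi_0$$

for a constant $\Lambda\ge0$. A draw from the prior has $\Lambda=0$. Throughout, $H=\Lambda+m$.

### 3.3 The Loop as a Markov Chain

Fix the dataset, and identify a multiset $W$ with its vector of multiplicities $(N_1,\dots,N_n)$. Define

$$\omega_h(W)=\prod_{i=1}^n\frac{\big(\tfrac mn C_h(x_i,\tilde y_i)\big)^{N_i}}{N_i!},\qquad\text{so that}\qquad\sum_W\omega_h(W)=e^{m\,\widehat{\operatorname{acc}}(h)}.$$

Let $Z=\int e^{m\,\widehat{\operatorname{acc}}}\,d\pi_0\in[1,e^m]$, and consider the probability measure

$$\Pi(dh,W)=\frac{\omega_h(W)\,\pi_0(dh)}{Z}.$$

By Poisson thinning, steps 1 and 2 sample $W$ from $\Pi$ given $h$. Step 3 samples $h$ from $\Pi$ given $W$. Hence the chain $(h_t)$ has the stationary law

$$\pi(dh)=\frac{e^{m\,\widehat{\operatorname{acc}}(h)}\,\pi_0(dh)}{Z}.$$

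This law favors accurate models, but the chain may need exponential time to approach it. We will use only the following weaker facts.

Let $\psi_t^2=d\mu_t/d\pi$, and let $\chi_t^2$ be the density of $W_t$ with respect to the $W$-marginal of $\Pi$. Take $\psi_t,\chi_t\ge0$ and set

$$\mathcal D_t=\int\big(\psi_t(h)-\chi_t(W)\big)^2\,d\Pi.$$

**Lemma 1.** For every dataset and every $t$:

(a) $\mu_t\le e^{H}\pi_0$.

(b) The mean of $\exp\big(m\,\widehat{\operatorname{acc}}(h_0)-m\,\widehat{\operatorname{acc}}(h_t)\big)$ over the run is at most $e^\Lambda$.

(c) $\sum_{t'\ge0}\mathcal D_{t'}\le H$, and for $t\ge1$ we have $\|\mu_t-\mu_{t+1}\|_{\rm TV}\le\sqrt{H/t}$.

*Proof.* We have $\mu_0\le e^{m\,\widehat{\operatorname{acc}}}\mu_0\le e^\Lambda Z\pi$. Since $\pi$ is stationary, $\mu_t\le e^\Lambda Z\pi\le e^{H}\pi_0$, which is (a). For the same reason, the mean in (b) is at most $e^\Lambda Z\int e^{-m\,\widehat{\operatorname{acc}}}\,d\pi=e^\Lambda$.

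For (c), the pairs $(h_t,W_t)$ and $(h_{t+1},W_t)$ have laws $\psi_t^2\Pi$ and $\chi_t^2\Pi$. These laws have the same $W$-marginal, so

$$\mathrm{KL}(\mu_t\|\pi)=\mathrm{KL}(\psi_t^2\Pi\,\|\,\chi_t^2\Pi)+\mathrm{KL}(\chi_t^2\Pi\,\|\,\Pi)\ \ge\ \mathcal D_t+\mathrm{KL}(\mu_{t+1}\|\pi).$$

The inequality uses the Hellinger lower bound on the first term and data processing on the second. Summing over $t$ and using $\mathrm{KL}(\mu_0\|\pi)\le\Lambda+\log Z\le H$ proves the first claim.

By Cauchy–Schwarz,

$$\|\mu_t-\mu_{t+1}\|_{\rm TV}\le\tfrac12\int|\psi_t^2-\chi_t^2|\,d\Pi\le\sqrt{\mathcal D_t}.$$

The left side is nonincreasing in $t$, because a Markov kernel contracts total variation. Some $t'<t$ has $\mathcal D_{t'}\le H/t$, and the second claim follows. ∎

From now on, probabilities are over both the dataset and the run.

**Lemma 2.** Let $\delta\in(0,1)$ and $n\ge2m^2\big(H+\log(1/\delta)\big)$. For every $t$:

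(a) If $(F_h)$ is a family of $[-1,1]$-valued functions of an example, chosen independently of the data, then $\Pr\big[\hat{\mathbb E}F_{h_t}<\mathbb EF_{h_t}-1/m\big]\le\delta$.

(b) If $m\xi\ge\Lambda+2+\log(1/\delta)$, then $\Pr\big[\operatorname{acc}(h_t)\le\operatorname{acc}(h_0)-\xi\big]\le3\delta$.

*Proof.* For fixed $h$, Hoeffding's inequality bounds the probability of the deviation in (a) by $e^{-n/(2m^2)}$. The set of models with this deviation therefore has expected prior mass at most $e^{-n/(2m^2)}$. Lemma 1(a) completes the proof of (a).

By (a), with probability at least $1-2\delta$ we have both $\widehat{\operatorname{acc}}(h_0)\ge\operatorname{acc}(h_0)-1/m$ and $\widehat{\operatorname{acc}}(h_t)\le\operatorname{acc}(h_t)+1/m$. The event in (b) then implies

$$m\,\widehat{\operatorname{acc}}(h_0)-m\,\widehat{\operatorname{acc}}(h_t)\ge\Lambda+\log(1/\delta).$$

This has probability at most $\delta$ by Lemma 1(b) and Markov's inequality. ∎

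In words, the loop does not memorize the dataset however long it runs, and it is unlikely to end up much worse than it started.

### 3.4 Escaping from Bad Models

Let $\mathcal B$ be a fixed set of models. A *repair path* for $\mathcal B$ with parameters $(K,L,\Delta)$ is a sequence of maps $T_0=\mathrm{id},T_1,\dots,T_L$ from $\mathcal B$ to models, independent of the data, with three properties.

- **(P1)** $\pi_0(T_l^{-1}E)\le K\pi_0(E)$ for every set $E$ and every $l\le L$.
- **(P2)** $\mathbb E\min\{C_{T_lh}(x,\tilde y),\,C_{T_{l+1}h}(x,\tilde y)\}\ge\operatorname{acc}(h)-2/m$ for all $h\in\mathcal B$ and $l<L$.
- **(P3)** $\operatorname{acc}(T_Lh)\ge\operatorname{acc}(h)+\Delta$ for all $h\in\mathcal B$.

Property (P1) prevents the paths from crowding into a set of small prior mass. Property (P2) says that consecutive models jointly accept about as many examples as the first model does. The paths serve only the analysis, so they may depend on the unknown Bayes classifier.

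For $\delta\in(0,1)$, define

$$n_0=2m^2\Big(H+\log\frac{L+1}{\delta}\Big),\qquad J=\Big\lceil\frac{161\,KL^2H}{\delta}\Big\rceil,\qquad t_0=\Big\lceil\frac{HJ^2}{\delta^2}\Big\rceil.\tag{5}$$

**Theorem 1.** Suppose that $\mathcal B$ has a repair path and that $m\Delta\ge1+\log(K/\delta)$. If $n\ge n_0$, then

$$\Pr[h_t\in\mathcal B]\le5\delta\qquad\text{for every }t\ge t_0.$$

*Proof.* Let $\mathcal B'$ be the set of $h\in\mathcal B$ that satisfy the empirical inequalities

$$\hat{\mathbb E}\min\{C_{T_lh},C_{T_{l+1}h}\}\ge\widehat{\operatorname{acc}}(h)-\frac3m\quad(l<L),\qquad\widehat{\operatorname{acc}}(T_Lh)\ge\widehat{\operatorname{acc}}(h)+\Delta-\frac1m.\tag{6}$$

Apply Lemma 2(a), with failure probability $\delta/(L+1)$, to the $L+1$ families $\min\{C_{T_lh},C_{T_{l+1}h}\}-C_h$ and $C_{T_Lh}-C_h$, extended by zero outside $\mathcal B$. This gives $\Pr[h_t\in\mathcal B\setminus\mathcal B']\le\delta$. It remains to show that $\mu_t(\mathcal B')\le4\delta$ for every fixed dataset.

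Fix a round, drop its index from $\psi$, $\chi$ and $\mathcal D$, and write $\|F\|^2=\int_{\mathcal B'}F^2\,d\pi$. The probability of $\mathcal B'$ in this round is $\|\psi\|^2$. We compare $\psi$ with $\psi\circ T_L$ one step at a time.

For $h\in\mathcal B'$, let $\underline\omega_h(W)=\min\{\omega_{T_lh}(W),\omega_{T_{l+1}h}(W)\}$. Bounding each factor by the smaller of the two confidences and using (6), we get

$$\sum_W\underline\omega_h(W)\ \ge\ \exp\big(m\,\hat{\mathbb E}\min\{C_{T_lh},C_{T_{l+1}h}\}\big)\ \ge\ e^{-3}\,e^{m\,\widehat{\operatorname{acc}}(h)}.$$

Therefore

$$\begin{aligned}
\|\psi\circ T_l-\psi\circ T_{l+1}\|^2
&\le\frac{e^3}{Z}\int_{\mathcal B'}\sum_W\underline\omega_h(W)\big(\psi(T_lh)-\psi(T_{l+1}h)\big)^2\,\pi_0(dh)\\
&\le\frac{2e^3}{Z}\sum_{l'\in\{l,l+1\}}\int_{\mathcal B'}\sum_W\omega_{T_{l'}h}(W)\big(\psi(T_{l'}h)-\chi(W)\big)^2\,\pi_0(dh)\\
&\le4e^3K\,\mathcal D,
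\end{aligned}$$

where the last line uses (P1). At the end of the path, (6) and (P1) give

$$\|\psi\circ T_L\|^2\le\frac{e^{1-m\Delta}}{Z}\int_{\mathcal B'}\psi(T_Lh)^2\,e^{m\,\widehat{\operatorname{acc}}(T_Lh)}\,\pi_0(dh)\le Ke^{1-m\Delta}\le\delta.$$

The triangle inequality yields $\|\psi\|\le\sqrt\delta+L\sqrt{4e^3K\mathcal D}$. Since $8e^3<161$, every round $t$ satisfies

$$\mu_t(\mathcal B')\le2\delta+161\,KL^2\,\mathcal D_t.\tag{7}$$

Now let $t\ge t_0$. By Lemma 1(c), some $j<J$ has $\mathcal D_{t+j}\le H/J$, so (7) gives $\mu_{t+j}(\mathcal B')\le3\delta$. The same lemma gives $\|\mu_t-\mu_{t+j}\|_{\rm TV}\le J\sqrt{H/t_0}\le\delta$. Hence $\mu_t(\mathcal B')\le4\delta$. ∎

### 3.5 Probability of Error

We now consider networks $h=(\theta,w)$. The parameter $\theta$ describes the hidden layers and is arbitrary. The last layer $w$ lies in a convex body $\mathcal K\subset\mathbb R^D$, and the scores $g_h(x)\in\mathbb R^k$ are linear in $w$. The confidences are

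$$C_h(x,\cdot)=\operatorname{softmax}\big(R\,g_h(x)\big)$$

for a scale $R>0$. Under the prior, $\theta$ has any law, and $w$ is independent and uniform on $\mathcal K$.

We make three assumptions.

- **(A1) Regular scores.** For every $h$, the difference of any two scores is 1-Lipschitz in $x$, and $\mathbb E[\max_yg_h(x)_y-\min_yg_h(x)_y]\le G$.

- **(A2) Expressive last layer.** For every $\theta$ there is a model $h^*=(\theta,w^*_\theta)$ whose margin
$$u_\theta(x)=g_{h^*}(x)_{f(x)}-\max_{y\ne f(x)}g_{h^*}(x)_y$$
satisfies $\Pr[u_\theta(x)\le t]\le At$ for all $t>0$.

- **(A3) Connected clusters.** There are disjoint sets $X_1,\dots,X_r$, each of probability at least $p$, which together have probability $1-\epsilon_0$. On each $X_j$, the classifier $f$ is constant and $u_\theta\ge\tau>0$ for all $\theta$. The conditional law $P_j$ of $x$ on $X_j$ satisfies
$$P_j(S_3)\ge q\cdot\operatorname{dist}(S_1,S_2)\cdot\min\{P_j(S_1),P_j(S_2)\}$$
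for every partition of $X_j$ into $S_1,S_2,S_3$ with $S_1,S_2$ nonempty.

Assumption (A2) holds, for example, when the last layer sees fixed features that separate the classes, together with arbitrary trainable features. The inequality in (A3) holds with $q\ge c/\sqrt V$ for every log-concave law whose covariance has trace $V$, where $c>0$ is an absolute constant (Kannan et al., 1995; Bobkov, 1999). By Gaussian isoperimetry, it also holds with $q\ge c/M$ for the image of a standard Gaussian of any dimension under an $M$-Lipschitz map.

For each cluster, define

$$\bar C_j(h)=\mathbb E\big[C_h(x,f(x))\mid x\in X_j\big],\qquad\Gamma_j=\mathbb E\big[s(x)\mathbf 1_{X_j}\big].$$

The first quantity measures how much of the cluster the model has learned. By (4), the second is the accuracy lost by missing the cluster completely.

**Theorem 2.** Assume (1), (2) and (A1)–(A3). Let $\epsilon,\delta\in(0,1/2)$, and set

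$$\zeta=\frac{p\epsilon}{4}\min\Big\{1,\frac{q\tau}{8D}\Big\},\qquad\Delta=\frac\epsilon8\,\Psi(\zeta).$$

Choose

$$m\ge\frac{1+\log(2/\delta)}{\Delta},\qquad R\ge\max\Big\{mA(1+\log k),\ \frac{8D}{\tau}\log\frac{6k}{\epsilon}\Big\}.$$

Let $n\ge n_0$ and $t\ge t_0$, where (5) is evaluated at $K=2$ and $L=\lceil mRG\rceil$.

**Case (I): any start.** With probability at least $1-5\delta$, every cluster satisfies

$$\bar C_j(h_t)<\epsilon\qquad\text{or}\qquad\bar C_j(h_t)>1-\epsilon.$$

**Case (II): warm start.** Suppose in addition that, almost surely,

$$\operatorname{acc}(h_0)\ge\operatorname{acc}(f)-\min_j\Gamma_j+2\xi,$$

where $\xi\ge\epsilon$ and $m\xi\ge\Lambda+2+\log(1/\delta)$. Then, with probability at least $1-9\delta$, both of the following hold.

1. The most confident label of $h_t$ differs from $f(x)$ with probability at most $2(\epsilon+\epsilon_0)$.
2. The zero-threshold CONFES rule of $h_t$ keeps a noisy label or rejects a clean one on at most a fraction $2(\epsilon+\epsilon_0+1/m)$ of the training set.

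*Proof.* For **Case (I)**, let $\mathcal B$ be the set of models with $\bar C_j\in[\epsilon,1-\epsilon]$ for some $j$. We construct a repair path and apply Theorem 1. Define

$$T_l(\theta,w)=\big(\theta,\ (1-\lambda_l)w+\lambda_lw^*_\theta\big),\qquad\lambda_l=\frac{l}{2DL}.$$

For fixed $\theta$, this is a homothety of $\mathcal K$ into itself. It multiplies volumes by $(1-\lambda_l)^D\ge1/2$, so (P1) holds with $K=2$.

Let $\sigma$ be the logistic function. Then $C_h(x,y)=\sigma(\ell_h(x,y))$, where

$$\ell_h(x,y)=-\log\sum_{y'\ne y}\exp\big(R\,g_h(x)_{y'}-R\,g_h(x)_y\big).$$

This function is concave in $w$. By (A1) it is $R$-Lipschitz in $x$ for fixed $y$. Abbreviate $\ell_h(x)=\ell_h(x,f(x))$ and $C_h(x)=C_h(x,f(x))$. Concavity gives

$$\ell_{T_lh}(x)\ge(1-\lambda_l)\,\ell_h(x)+\lambda_l\,\ell_{h^*}(x).\tag{8}$$

In particular,

$$C_{T_lh}(x)\ge\min\{C_h(x),C_{h^*}(x)\}\ge C_h(x)-\big(1-C_{h^*}(x)\big).\tag{9}$$

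The last term is small on average. Indeed, $1-C_{h^*}(x)\le\min\{1,ke^{-Ru_\theta(x)}\}$, so (A2) gives

$$\mathbb E[1-C_{h^*}(x)]\le\int_0^1\frac{A\log(k/v)}{R}\,dv=\frac{A(1+\log k)}{R}\le\frac1m.\tag{10}$$

Equations (4), (9) and (10) imply $\operatorname{acc}(T_lh)\ge\operatorname{acc}(h)-1/m$.

One step of the path changes the score vector by $(g_{h^*}-g_h)/(2DL)$. Since $\sigma$ is $\tfrac14$-Lipschitz, (A1) gives

$$\mathbb E\big|C_{T_{l+1}h}(x,\tilde y)-C_{T_lh}(x,\tilde y)\big|\le\frac14\cdot\frac{R}{2DL}\cdot2G\le\frac1m.$$

Together, these two estimates prove (P2).

For (P3), fix $h\in\mathcal B$ and a cluster with $\bar C_j(h)\in[\epsilon,1-\epsilon]$. Define $\Theta>0$ by $\sigma(\Theta)=1-\epsilon/2$, and put $z=R\tau/(8D)$. The choice of $R$ ensures $z\ge\Theta+1$. The bounds on $\bar C_j(h)$ imply

$$P_j(\ell_h\ge-\Theta)\ge\epsilon/2,\qquad P_j(\ell_h\le\Theta)\ge\epsilon/2.\tag{11}$$

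Partition $X_j$ into

$$S_1=\{\ell_h>\Theta\},\qquad S_2=\{\ell_h<-z\},\qquad S_3=\{-z\le\ell_h\le\Theta\}.$$

If $P_j(S_3)<\epsilon/4$, then (11) shows that $S_1$ and $S_2$ both have $P_j$-measure at least $\epsilon/4$. Since $f$ is constant on $X_j$, the Lipschitz property puts them at distance at least $z/R=\tau/(8D)$. Assumption (A3) then gives $P_j(S_3)\ge\frac\epsilon4\cdot\frac{q\tau}{8D}$. In either case, $\Pr[x\in S_3]\ge\zeta$.

On $X_j$ we have $\ell_{h^*}\ge R\tau-\log k\ge R\tau/2$, so $\lambda_L\ell_{h^*}\ge2z$. Inequality (8) therefore gives $\ell_{T_Lh}\ge z\ge\Theta+1$ on $S_3$. Using $e^{-\Theta}=\epsilon/(2-\epsilon)$, we obtain on $S_3$

$$C_{T_Lh}(x)-C_h(x)\ge\sigma(\Theta+1)-\sigma(\Theta)\ge\frac\epsilon2-\frac{\epsilon}{e(2-\epsilon)}\ge\frac\epsilon4.$$

Apply (3) on $S_3$, and apply (9) and (10) elsewhere. By (4),

$$\operatorname{acc}(T_Lh)-\operatorname{acc}(h)\ge\frac\epsilon4\,\Psi(\zeta)-\frac1m\ge\Delta.$$

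This proves (P3), and Theorem 1 gives Case (I).

For **Case (II)**, suppose that $\bar C_j(h_t)<\epsilon$ for some $j$. By (4),

$$\operatorname{acc}(h_t)\le\operatorname{acc}(f)-\Gamma_j+\epsilon\le\operatorname{acc}(h_0)-\xi.$$

Lemma 2(b) bounds the probability of this by $3\delta$. Combined with Case (I), every cluster has $\bar C_j(h_t)>1-\epsilon$ with probability at least $1-8\delta$. On that event,

$$\mathbb E[1-C_{h_t}(x)]\le\epsilon+\epsilon_0.$$

By Lemma 2(a), except with further probability $\delta$, the corresponding dataset mean is at most $\epsilon+\epsilon_0+1/m$.

Wherever $C_{h_t}(x)>1/2$, the unique most confident label is $f(x)$. At such an input, the confidence error vanishes exactly when the given label is clean. Markov's inequality now gives both conclusions. ∎

For fixed $\gamma$, the parameters $m$ and $R$, the sample size and the number of rounds can all be taken polynomial in $D$, $A$, $G$, $\beta$, $\Lambda$, $\log k$ and the reciprocals of $p$, $q$, $\tau$, $\epsilon$, $\delta$. The size of the hidden layers enters only through these quantities.

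With one cluster for each of two classes, $\operatorname{acc}(f)-\min_j\Gamma_j$ is within $\epsilon_0$ of the accuracy of the better constant classifier. Case (II) then says that any advantage over constant prediction exceeding $\epsilon_0$ is amplified to Bayes accuracy, up to the stated error.

## 4 Consequences for Halfspaces

For linear models, each round can be implemented efficiently, so the bounds on rounds become bounds on running time. In this section $k=2$, and the noise is subject only to (2).

### 4.1 A Learner That Fits Every Kept Label

Let $d\ge2$ and $h_w(x)=\operatorname{sign}\langle w,x\rangle$, with $w$ uniform on the unit sphere of $\mathbb R^d$ under the prior. The confidences are in $\{0,1\}$. The sieve is thus the zero-threshold CONFES rule itself, and the learner returns a random halfspace consistent with everything kept.

Assume that $f=h_{w^*}$ and that, for some $A\ge1$ and all unit vectors $w,w'$,

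$$\frac{\angle(w,w')}{A}\le\Pr[h_w(x)\ne h_{w'}(x)]\le A\,\angle(w,w').\tag{12}$$

This holds with an absolute constant for every isotropic log-concave distribution (Lovász and Vempala, 2007; Balcan and Long, 2013). It also holds for every spherically symmetric distribution with no atom at the origin, however heavy its tails.

**Theorem 3.** Let $\epsilon,\delta\in(0,1)$, let $\Delta=\Psi\big(\epsilon/(4dA)\big)$, and choose $m\ge(1+\log(2/\delta))/\Delta$. Evaluate (5) at $K=2$ and $L=\lceil mA\rceil$. If $n\ge n_0$, then for every $t\ge t_0$, with probability at least $1-5\delta$,

$$\angle(w_t,w^*)<\epsilon\qquad\text{and hence}\qquad\Pr_x[h_{w_t}(x)\ne f(x)]\le A\epsilon.$$

*Proof.* Write $w=w^*\cos\phi+v\sin\phi$, where $v$ is a unit vector orthogonal to $w^*$. Let $\mathcal B$ consist of the models with $\phi\ge\epsilon$, excluding the null set $\{-w^*\}$. Let $T_l$ keep $v$ fixed and decrease $\phi$ by $\lambda_l=l\epsilon/(4dL)$.

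In these coordinates, the prior has density proportional to $\sin^{d-2}\phi$. On $\mathcal B$ we have $\cot\phi\le1/\epsilon$, so

$$\frac{\sin(\phi-\lambda_l)}{\sin\phi}=\cos\lambda_l-\cot\phi\,\sin\lambda_l\ge1-\frac{\lambda_l^2}{2}-\frac{\lambda_l}{\epsilon}\ge1-\frac1{2d}.$$

Thus $T_l$ is injective with Jacobian at least $1/2$, which proves (P1).

The vector $T_lw$ is a nonnegative combination of $w$ and $w^*$. Every prediction that changes along the path therefore changes to $f(x)$, and (4) becomes

$$\operatorname{acc}(h_{T_lw})-\operatorname{acc}(h_w)=\mathbb E\big[s(x)\,\mathbf 1[h_{T_lw}(x)\ne h_w(x)]\big]\ge0.$$

By (12), one step changes the predictions on a set of probability at most $A/L\le1/m$. This proves (P2). The whole path changes them on a set of probability at least $\epsilon/(4dA)$, so (3) proves (P3). Theorem 1 completes the proof. ∎

The theorem places no condition on the initial accuracy. For instance, the start may be uniform on a small cap around $-w^*$, where almost every prediction is wrong.

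Step 3 amounts to sampling uniformly from a polyhedral cone intersected with the unit ball. The dataset induces at most $2^n$ sign patterns. By Lemma 1(a), the cone therefore has relative volume below $\rho$ with probability at most $e^H2^n\rho$. Except with small probability, the logarithm of its inverse volume is polynomial, and standard algorithms sample from it in polynomial time with negligible total variation error (Lovász and Vempala, 2007). These errors add over the rounds. From a draw of the prior, the total running time is $(\beta dA/(\epsilon\delta))^{O(1+1/\gamma)}$.

### 4.2 Arbitrary Halfspaces from a Weak Start

**Corollary 1.** Let $x$ be isotropic log-concave in $\mathbb R^d$, and let $f$ be any halfspace, not necessarily through the origin. Suppose we are given a halfspace $h'$ whose accuracy exceeds that of both constant classifiers by $\xi_0$. Then Algorithm 1 with linear softmax scores, started near $h'$, finds with probability at least $1-\delta$ a halfspace that disagrees with $f$ with probability at most $\epsilon$. The running time is $(\beta d/(\epsilon\xi_0\delta))^{O(1+1/\gamma)}$.

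*Proof.* We may assume $\epsilon\le\xi_0/8$. Both $f$ and $h'$ beat each constant by $\xi_0$, so each takes both values with probability at least $\xi_0$. With unit normal vectors, their offsets are at most $\xi_0^{-1/2}$ in absolute value, by Chebyshev's inequality.

Let $\mathcal K$ be the product of the unit ball and $[-\xi_0^{-1/2},\xi_0^{-1/2}]$, and let the score difference be the corresponding affine function. Then (A1) holds with $G=1+\xi_0^{-1/2}$. A one-dimensional isotropic log-concave density is at most 1 (Lovász and Vempala, 2007), so (A2) holds with $A=2$.

As clusters, take the points on each side of the true boundary at distance at least $\tau=\epsilon/2$ from it. Then $\epsilon_0\le\epsilon$ and $p\ge\xi_0/2$. Each conditional law is log-concave with second moment at most $2d/\xi_0$. Thus (A3) holds with $q\ge c\sqrt{\xi_0/(2d)}$.

Let $w'$ be the parameter of $h'$, and start from $(1-\iota)w'+\iota U$, where $U$ is uniform on $\mathcal K$ and $\iota=\xi_0/(8RG)$. This gives $\Lambda=(d+1)\log(1/\iota)$. Replacing $h'$ by its softmax version costs at most $2/R\le\xi_0/16$ in accuracy. The perturbation costs at most $R\iota G/2=\xi_0/16$.

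Each quantity $\operatorname{acc}(f)-\Gamma_j$ exceeds the accuracy of a constant classifier by at most $\epsilon$. Hence the warm-start inequality of Case (II) holds with $\xi=\xi_0/4$. Since $\Lambda$ grows only logarithmically with $R$, all the conditions of Theorem 2 can be met with parameters of the stated size. The resulting error is at most $4\epsilon$ with probability at least $1-9\delta$, and we rescale $\epsilon$ and $\delta$.

Finally, step 3 samples from a log-concave density on $\mathcal K$ whose logarithm has a polynomial Lipschitz constant with high probability. This takes polynomial time (Lovász and Vempala, 2007). ∎

There is good evidence that the weak start cannot be dropped. Even with Gaussian inputs and constant Massart noise, statistical query algorithms need complexity $d^{\Omega(\log(1/b))}$ when the smaller class has probability $b$ (Diakonikolas et al., 2022a). Corollary 1 locates this difficulty entirely in the first step of beating a constant.

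## 5 Discussion and Conclusion

A model trained only on labels it agrees with can correct its own mistakes. Agreeing labels are scarcer where the model is wrong, so they constrain the next model less there. Random retraining turns this imbalance into progress. Connectivity ensures that a partly learned cluster has a frontier along which the progress can occur.

**Partial versus total mistakes.** The first alternative in Case (I) really occurs. Take one cluster on which every label is 1, let $\mathcal K=[-3/2,1/2]^D$, and let the score difference be $D^{-1}\sum_iw_i$ at every input. The assumptions hold with margin $1/2$. By Hoeffding's inequality, a draw from the prior has score difference above $-1/4$ with probability at most $e^{-D/32}$. Such a draw therefore keeps any example at all with probability at most $m(e^{-D/32}+e^{-R/4})$, and otherwise the next model is again a draw from the prior. The cluster stays missed for exponentially many rounds. This suggests a precise purpose for the warm-up phase of CONFES: to reach a model that is too accurate to lose a cluster.

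**Random versus complete sieving.** Subsampling is essential for a learner that fits everything it receives. If all agreeing examples were kept, the next model would agree with all of them again. The kept set could only grow, and a wrong label, once admitted, would stay forever.

**Uniform versus arbitrary wrong labels.** For $k\ge3$, Theorem 2 uses the uniform choice of wrong labels in (1). Suppose instead that the wrong labels are arbitrary and that $\Pr[\tilde y=f(x)\mid x]\ge(1+s(x))/2$. Each binary label $\mathbf 1[\tilde y=y]$ then has Bayes rule $\mathbf 1[f(x)=y]$ and signal at least $s(x)$. Theorem 2 applies to $k$ separate one-versus-rest loops, provided its assumptions hold for each of them. We have not proved the corresponding result for a single softmax model.

**Self-sieving versus CONFES as implemented.** Our learner samples from a posterior, whereas CONFES runs stochastic gradient descent and keeps all agreeing examples. When the hidden layers are resampled, we bound the number of rounds but not the cost of a round. Our polynomials also have large degree, and each batch is a small part of the dataset. The main open questions are whether a few noisy gradient steps can replace posterior sampling, and whether the loop converges quickly when the batch size is proportional to the dataset size.
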